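# When does ambiguity come back? A Pólya theorem for misspecified learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which multiple prior Bayesian learners are eventually free of ambiguity? We give a necessary and sufficient condition for i.i.d. data and general, possibly misspecified, families of models. Take the convex hull of the log-likelihoods of the best-fitting models, and let $\kappa$ be the least dimension of a face that is not a point. Under regularity conditions, ambiguity fades away almost surely if $\kappa\ge3$, and almost surely returns infinitely often if $\kappa\le2$. Under stronger conditions, the probability of ambiguity at date $t$ is $t^{-\kappa/2+o(1)}$, as for the returns of a random walk in dimension $\kappa$. A prior support in an exponential family can eliminate ambiguity under every true distribution only if it is simply connected.

*Keywords*: Ambiguity, misspecified learning, merging of opinions, recurrence.

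*JEL Classification*: D81, D83, C11

## 1 Introduction

Ambiguity can explain a lasting economic phenomenon only if it survives the accumulation of data. It can survive when part of the environment is unlearnable (Epstein and Schneider, 2007). This paper asks when it survives in the ordinary multiple prior model, where each prior is updated by Bayes' rule.

Marinacci (2002) and Marinacci and Massari (2019) treat finitely many models. In that case long-run ambiguity requires misspecification. Massari and Newton (2019) treat a continuum of models in an exponential family. They show that ambiguity fades away on paths along which the maximum likelihood estimate stays in the prior support, and they observe that the estimate need not converge: the posteriors can agree on a moving target. Their observation leads to our question. When no model is the long-run winner, what determines whether the posteriors agree on a moving one?

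The theory of misspecified learning shows that posteriors concentrate on the *set* of models closest to the truth (Berk, 1966; Kleijn and van der Vaart, 2006). If this set is a single distribution, ambiguity fades away. If it has two elements, Berk's example shows that beliefs can oscillate forever. Yang and Zhu (2018) and Huggins and Miller (2023) find the limit in distribution of the posterior over finitely many equally wrong models. Jin (2026) uses learning coefficients to select among best-fitting parameters. Mildner (2026) proves almost sure contraction in great generality and identifies multiple minimizers as a central remaining difficulty. We know of no earlier criterion for almost sure agreement that covers a general set of best-fitting models.

Our criterion depends on one number. The log-likelihoods of the best-fitting models are the extreme points of a convex set, and the *index* $\kappa$ is the least positive dimension of a face of that set. Priors matter when the data leave distinct models nearly tied, and a near tie requires $\kappa$ coordinates of a random walk to be small at once. As in Pólya's (1921) theorem, this happens infinitely often exactly when $\kappa\le2$.

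The criterion has three consequences. **(I)** In identified models with one or two parameters, uniqueness of the best fit is necessary as well as sufficient for ambiguity to fade away. With three parameters it is no longer necessary. **(II)** In smooth identified models, agreement on a moving target is possible only if the best-fitting models lie in an exponential family of bounded dimension. **(III)** A rich prior support does not by itself eliminate ambiguity. In an exponential family, any loop in the support that cannot be contracted produces long-run ambiguity under some true distribution.

What do the results leave out? They concern exogenous i.i.d. data. They add to Berk's theorem only when the best fit is not unique. That case is exceptional among all true distributions, but it arises naturally from symmetry, for instance when the decision-maker is sure that some effect is present and in fact there is none.

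## 2 Probabilities

Observations $x_1,x_2,\dots$ take values in a measurable space $X$ and are i.i.d. with law $P$. Probabilities and expectations refer to this law. The decision-maker considers a family of i.i.d. models $\mathcal M=\{P_\theta:\theta\in\Theta\}$, where $(\Theta,d)$ is a compact metric space. Each $P_\theta$ has a strictly positive density $p_\theta$ with respect to $P$. We do not assume that $P\in\mathcal M$ or that $\theta$ is identified.

Let $\mathcal P(\Theta)$ be the set of probability measures on $\Theta$. After the history $x^t=(x_1,\dots,x_t)$, a prior $\mu\in\mathcal P(\Theta)$ gives the predictive distribution
$$P_\mu(\cdot|x^t)=\frac{\int P_\theta(\cdot)\prod_{i\le t}p_\theta(x_i)\,d\mu}{\int\prod_{i\le t}p_\theta(x_i)\,d\mu}.$$
The decision-maker holds a set $\mathcal C$ of priors.

## 3 Decisions

An act $f$ is a measurable map from the next observation to a consequence. Utility $u$ takes values in $[0,1]$ and attains both endpoints. After $x^t$, the evaluations of $f$ form the set
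$$\left\{\int u(f(x))\,dP_\mu(x|x^t):\mu\in\mathcal C\right\}.$$
The diameter of this set is the gap between the most optimistic and the most pessimistic evaluation.

## 4 Long-run ambiguity

The supremum of that gap over all acts is $a_t/2$, where
$$a_t:=\sup_{\mu',\mu''\in\mathcal C}\int_X\left|dP_{\mu'}(x|x^t)-dP_{\mu''}(x|x^t)\right|.$$

**Definition 1.** *Ambiguity **fades away** on a path if $a_t\to0$. Ambiguity is **recurrent** if there is $\varepsilon>0$ such that, almost surely, $a_t\ge\varepsilon$ for infinitely many $t$.*

The first notion is that of Massari and Newton (2019).

## 5 Main results

Let $\Delta(\theta):=\max_{\theta'}\mathbb E\log(p_{\theta'}/p_\theta)$ be the excess Kullback–Leibler divergence of $\theta$. The set of best-fitting parameters is $K:=\{\theta:\Delta(\theta)=0\}$. Under A1 below, $\Delta$ is continuous and $K$ is nonempty and compact.

**Definition 2.** *The learning problem is **standard** if*

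***A1:*** *$|\log p_\theta(x)-\log p_{\theta'}(x)|\le L(x)\,d(\theta,\theta')$ for a real function $L$ with $\mathbb EL^2<\infty$;*

***A2:*** *there are a prior $\mu$ and constants $A<\infty$, $\gamma\in(0,1)$ such that every ball of radius $r\le1$ has $\mu$-mass at least $\exp(-Ar^{-\gamma})$;*

***A3:*** *for some $\lambda<\infty$, every prior in $\mathcal C$ has a $\mu$-density with values in $[1/\lambda,\lambda]$; and for some $\delta_0>0$ and every event $B$, $\mathcal C$ contains the prior with $\mu$-density proportional to $1+\delta_0P_\theta(B)$;*

***A4:*** *$d(\theta,K)\le C\Delta(\theta)^\alpha$ on $\Theta$, for some $C<\infty$ and $\alpha\in(0,1]$.*

Condition A2 holds for every $\gamma$ if balls have mass at least $cr^n$. It also allows infinite-dimensional $\Theta$. The second half of A3 ensures that there is some ambiguity to begin with. The class of all priors with densities in $[1/\lambda,\lambda]$ satisfies A3 for any $\lambda>1$. Condition A4 is Łojasiewicz's inequality. It holds whenever $\Theta\subset\mathbb R^n$ is semialgebraic and $\Delta$ is analytic (Bierstone and Milman, 1988).

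Fix $\bar\theta\in K$ and regard $\ell_\theta:=\log(p_\theta/p_{\bar\theta})$ as a point of $H:=L^2(P)$. Put
$$\Lambda:=\{\ell_\theta:\theta\in K\},\qquad D:=\overline{\operatorname{conv}}\,\Lambda .$$
For $y\in D$, the set $V_y:=\{v\in H:y\pm\epsilon v\in D\text{ for some }\epsilon>0\}$ is a linear space. Its dimension is that of the smallest face of $D$ containing $y$.

**Definition 3.** *The **index** of the learning problem is*
$$\kappa:=\inf\{\dim V_y:\ y\in D,\ V_y\ne\{0\}\}\in\{1,2,\dots,\infty\}.$$

If the best-fitting distribution is unique, then $\kappa=\infty$. Changing $\bar\theta$ only translates $D$.

**Theorem 1.** *In a standard learning problem, ambiguity fades away almost surely if and only if $\kappa\ge3$. More precisely:*

*(i) under A1–A3, if $\kappa\le2$, ambiguity is recurrent;*

*(ii) under A1–A4, if $\kappa\ge3$, ambiguity fades away almost surely.*

*Proof.* See Appendix. □

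The criterion involves neither the shape of the prior nor the models outside $K$. By Lemma 1, it also determines when a single Bayesian's posterior concentrates almost surely around one, possibly moving, distribution. A remark in the Appendix shows that (ii) is false without A4.

The index also governs how likely ambiguity is at a given date.

**Theorem 2.** *Assume A1–A3 and $\kappa<\infty$. For every small enough $\varepsilon>0$,*
$$\liminf_{t\to\infty}t^{\kappa/2}\Pr(a_t\ge\varepsilon)>0 .$$
*Suppose also that $L$ has all moments, A2 holds for every $\gamma\in(0,1)$, and A4 holds with $\alpha=1/2$. Then, for every small enough $\varepsilon>0$,*
$$\Pr(a_t\ge\varepsilon)=t^{-\kappa/2+o(1)}.$$

*Proof.* See Appendix. □

Often the index need not be computed.

**Corollary 1.** *Assume A1–A3, and suppose that the best-fitting distribution is not unique. Ambiguity is recurrent in each of the following cases:*

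*(a) $K$ has Hausdorff dimension less than two;*

*(b) $\Theta\subset\mathbb R^2$ and $\theta\mapsto P_\theta$ is injective;*

*(c) $\Theta\subset\mathbb R^n$, the map $\theta\mapsto\ell_\theta\in H$ is injective and extends to a $C^2$ immersion near $\Theta$, and $\Lambda$ lies in no affine subspace of dimension $n(n+3)/2$.*

The last condition in (c) holds if the best-fitting models lie in no exponential family with $n(n+3)/2$ sufficient statistics.

**Corollary 2.** *Let $\Theta\subset\mathbb R^n$ be a compact subset of the interior $U$ of the natural parameter space of a minimal exponential family, and assume A2–A3. Suppose ambiguity fades away almost surely whenever $P$ is a finite mixture of distributions $P_\theta$, $\theta\in U$. Then $\Theta$ is path-connected and simply connected.*

Both corollaries are proved in the Appendix.

For example, an investor believes that returns on $n$ assets are $N(\theta,I)$ with $1\le|\theta|\le2$, and $\mu$ is uniform. In fact returns are $N(0,I)$. Then $K$ is the unit sphere, $D$ is a ball and $\kappa=n$. Ambiguity is recurrent with one or two assets and fades away with three or more.

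For $n=2$, the support is connected and has positive Lebesgue measure, and almost surely the likelihood has a unique maximizer on it at every date. So in the theorem of Massari and Newton (2019) it matters that the *unrestricted* estimate lies in the support. For $n=3$, ambiguity fades away under every truth satisfying A1, since a nonzero mean has a unique best fit. So "simply connected" cannot be replaced by "contractible" in Corollary 2.

Now keep the same $\Theta$ and the same truth, with $n\ge2$, but let the investor believe in the one-factor model $N(0,I+\theta\theta^\top)$. Again $K$ is the unit sphere. On it, $\ell_\theta(x)=(\theta\cdot x)^2/4$ up to a common term. Thus $D$ is an affine copy of the set of positive semidefinite matrices of trace one, whose faces have dimensions $r(r+1)/2-1=0,2,5,\dots$. Hence $\kappa=2$, and ambiguity is recurrent however many assets there are.

## 6 Appendix

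Positive constants $c,C$ do not depend on the date and may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, and $|\cdot|_\infty$ for the supremum norm on $\Theta$. Let
$$S_t(\theta):=\sum_{i\le t}\ell_\theta(x_i),\qquad W_t:=S_t+t\Delta,\qquad \omega_t(r):=\sup_{d(\theta,\theta')\le r}|W_t(\theta)-W_t(\theta')|.$$
Then $W_t$ is a centered random walk in $C(\Theta)$ that equals $S_t$ on $K$. Every element of $D$ has mean zero.

For $f\in C(\Theta)$, let $\mu^f$ be the probability measure proportional to $e^f\mu$. The posterior from $\mu$ is $\mu_t:=\mu^{S_t}$. Let $\Lambda_\Theta:=\{\ell_\theta:\theta\in\Theta\}$. For $\nu\in\mathcal P(\Theta)$, define the barycenter and the dispersion
$$b(\nu):=\int\ell_\theta\,d\nu,\qquad q(\nu):=\iint\|\ell_\theta-\ell_{\theta'}\|\,d\nu\,d\nu .$$
Both are continuous on the weakly compact set $\mathcal P(\Theta)$, and
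$$q(\nu)\ge\operatorname{dist}(b(\nu),\Lambda_\Theta),\qquad q(\mu^{f+g})\ge e^{-4|g|_\infty}q(\mu^f).\tag{1}$$

Date $t$ has an *$(\varepsilon,s)$-tie* if there are $\theta,\theta'\in K$ with $\|\ell_\theta-\ell_{\theta'}\|\ge\varepsilon$ and $S_t(\theta),S_t(\theta')\ge\max_KS_t-s$.

The lemmas follow the proofs of the main results. The main steps are Lemmas 6 and 7.

**Proof of Theorem 1**

*(i)* Take the events $E_t$ of Lemma 7, and let $h_T:=\sum_{t\le T}t^{-\kappa/2}$, which diverges. For large $T$,
$$\sum_{t\le T}\Pr(E_t)\ge ch_T,\qquad\sum_{s<t\le T}\Pr(E_s\cap E_t)\le Ch_T^2.$$
The lemma of Kochen and Stone (1964) gives
$$\Pr(E_t\text{ infinitely often})\ge\limsup_{T}\frac{\big(\sum_{t\le T}\Pr(E_t)\big)^2}{\sum_{s,t\le T}\Pr(E_s\cap E_t)}>0 .$$
So $q(\mu_t)\ge\varepsilon$ infinitely often with positive probability. This event is invariant under finite permutations of the data, so it has probability one by the Hewitt–Savage law. Apply Lemma 1.

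*(ii)* Fix $\varepsilon>0$. Suppose that, at date $t$ and for some $s>0$:

- **(B1)** $\max_\Theta S_t-\int S_t\,d\mu_t\le\varepsilon s$;
- **(B2)** whenever $S_t(\theta)\ge\max_\Theta S_t-s$, some $\theta'\in K$ has $\|\ell_\theta-\ell_{\theta'}\|\le\varepsilon$ and $S_t(\theta')\ge S_t(\theta)-s$;
- **(B3)** there is no $(\varepsilon,2s)$-tie.

By (B1) and Markov's inequality, the parameters $\theta$ in (B2) have posterior mass at least $1-\varepsilon$. By (B2) and (B3), their log-likelihoods $\ell_\theta$ are within $3\varepsilon$ of each other. Therefore
$$q(\mu_t)\le(3+2\operatorname{diam}\Lambda_\Theta)\,\varepsilon.\tag{2}$$
Take $\beta<1/2$ from Lemma 2, fix $0<\eta<\min\{\alpha/8,\,1/2-\beta\}$, and put $s_t:=t^{1/2-\eta}$. By Lemma 1, it suffices to show that, almost surely, (B1)–(B3) hold with $s=s_t$ for all large $t$.

*(B1).* By the strong law, $S_t$ is eventually $Ct$-Lipschitz. Apply Lemma 2.

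*(B2).* Use Lemma 3 with $p=2$, Chebyshev's inequality and Borel–Cantelli on dyadic blocks of dates. Eventually $|W_t|_\infty\le t^{3/4}$. Since $\max S_t\ge S_t(\bar\theta)=0$, every $\theta$ in (B2) then has $t\Delta(\theta)\le2t^{3/4}$. By A4, it is within $r_t:=Ct^{-\alpha/4}$ of some $\theta'\in K$.

By Lemma 3, $\max_{t\le2T}\omega_t(r_T)$ has $L^2$ norm at most $CT^{1/2-\alpha/8}$. So, in the same way, $\omega_t(r_t)\le s_t$ eventually. Then
$$S_t(\theta')=W_t(\theta')\ge W_t(\theta)-s_t\ge S_t(\theta)-s_t,$$
and $\|\ell_\theta-\ell_{\theta'}\|\le\|L\|r_t\to0$.

*(B3).* Let $\tau$ be the first date $t\ge T$ with an $(\varepsilon,2s_t)$-tie, and let $\tau'$ be the next multiple of $\lceil s_T^2\rceil$. Condition on the history up to $\tau\le2T$. By Lemma 3, with probability at least $1/2$ we have $|W_{\tau'}-W_\tau|_\infty\le Cs_T$. In that case $\tau'$ has an $(\varepsilon,C's_T)$-tie. There are $O(T^{2\eta})$ possible values of $\tau'$, so Lemma 6 with $k=3$ gives
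$$\Pr(\tau\le2T)\le CT^{2\eta}\,T^{-3\eta}.$$
This is summable along $T=2^j$, and Borel–Cantelli completes the proof. □

**Proof of Theorem 2**

The lower bound follows from Lemmas 1 and 7. For the upper bound, fix $\varepsilon>0$ and a small $\eta>0$. Take $\gamma<\eta$ and $s=t^{3\eta}$. We bound the probability that one of (B1)–(B3) fails.

By Markov's inequality and Lemma 3 with $p$ large, outside an event of probability $O(t^{-\kappa})$ we have
$$\sum_{i\le t}L(x_i)\le t^2,\qquad \omega_t(r)\le t^{1/2+\eta}\max\{r,1/t\}\quad\text{for all }r.$$
For the second bound, apply the lemma at the $O(\log t)$ radii $2^j/t$ that are at most $2\operatorname{diam}\Theta$, and use monotonicity in $r$.

The first bound and Lemma 2 give (B1) for large $t$. Let $\theta$ be as in (B2), and let $\theta'$ be a nearest point of $K$, at distance $r$. Then
$$ctr^2\le t\Delta(\theta)=W_t(\theta)-S_t(\theta)\le\omega_t(r)+s .$$
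Hence $r\le Ct^{-1/2+3\eta/2}$ and $\omega_t(r)\le Ct^{5\eta/2}\le s$. This gives (B2).

By Lemma 6, (B3) fails with probability at most $Ct^{-\kappa/2+3\kappa\eta}$. Since $\varepsilon$ and $\eta$ are arbitrary, (2) and Lemma 1 finish the proof. □

**Proof of Corollary 1**

Suppose $\kappa\ge3$. In each case we derive a contradiction, so that Theorem 1(i) applies.

*(a)* Since $D$ is not a point, $\kappa\le\dim D$. For finite $j<\kappa$, project $D$ orthogonally onto a $j$-dimensional subspace of $\operatorname{span}(D-D)$. The image has nonempty interior. By Lemma 4(ii) it is also the image of $\Lambda$, and hence a Lipschitz image of $K$. So $K$ has Hausdorff dimension at least $\kappa-1\ge2$.

*(b)* The same bound gives $\kappa=3$. Take $y$ with $\dim V_y=3$. The set $D\cap(y+V_y)$ is a three-dimensional convex body. Each point $y'$ of its relative boundary has $V_{y'}\subsetneq V_y$, so $V_{y'}=\{0\}$ and $y'\in\Lambda$ by Lemma 4(i). Thus $\Lambda$ contains a topological 2-sphere. But $\Lambda$ is homeomorphic to $K\subset\mathbb R^2$, which contradicts the Borsuk–Ulam theorem.

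*(c)* We adapt Kuiper's (1970) dimension bound for tight immersions. Let $y_0=\ell_{\theta_0}$ have the largest norm in $\Lambda$. Then $g(y):=\langle y_0,y_0-y\rangle\ge\|y-y_0\|^2/2$ on $\Lambda$.

There are $n(n+3)/2$ first and second partial derivatives of $\ell_\theta$ at $\theta_0$. So some nonzero $w\in\operatorname{span}(\Lambda-y_0)$ is orthogonal to all of them. As $\ell_\theta\to y_0$,
$$\langle w,\ell_\theta-y_0\rangle=o(|\theta-\theta_0|^2)=o(\|\ell_\theta-y_0\|^2).$$
Therefore $\varphi(y):=\langle w,y-y_0\rangle/g(y)$, with $\varphi(y_0):=0$, is continuous on $\Lambda$. It is not identically zero, so we can multiply $w$ by a scalar to make $\max\varphi=1$.

The affine equation $\langle w,y-y_0\rangle=g(y)$ holds in $\Lambda$ exactly at $y_0$ and on the compact set $\{\varphi=1\}$. Add the equation $g(y)=c$, where $0<c<\min_{\{\varphi=1\}}g$. The resulting affine subspace has codimension at most two, meets $D$ and misses $\Lambda$. This contradicts Lemma 4(ii). □

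**Proof of Corollary 2**

Write the densities as $\exp(\theta\cdot T(x)-\psi(\theta))$ with respect to a base measure. The set $O:=\operatorname{conv}\nabla\psi(U)$ is open. Each $\xi\in O$ is the mean of $T$ under a mixture as in the statement, and that mixture satisfies A1. Its best-fitting set $K(\xi)$ is the set of maximizers in
$$\Psi(\xi):=\max_{\theta\in\Theta}\{\theta\cdot\xi-\psi(\theta)\}.$$
On $K(\xi)$ we have $\ell_\theta=(\theta-\bar\theta)\cdot(T-\xi)$. So $D$ is an affine copy of $\operatorname{conv}K(\xi)=\partial\Psi(\xi)$.

Let $N$ be the set of $\xi\in O$ with several maximizers. By Theorem 1(i), $\dim\partial\Psi(\xi)\ge3$ on $N$. For a convex function on $\mathbb R^n$, the points with this property form a set of Hausdorff dimension at most $n-3$, which is empty if $n<3$ (Anderson and Klee, 1952).

Let $f$ be a continuous map from the boundary of the unit ball $B^j$ into $\Theta$, with $j\in\{1,2\}$. We must extend it to $B^j$. Let $g:B^j\to O$ be the harmonic extension of $\nabla\psi\circ f$. For small $w\in\mathbb R^n$, the map $g_w(z):=g(z)+(1-|z|^2)w$ also takes values in $O$. On the boundary, $K(g_w(z))=\{f(z)\}$ by strict convexity of $\psi$.

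The image of $g_w$ meets $N$ only if $w=(\xi-g(z))/(1-|z|^2)$ for some $(\xi,z)\in N\times\operatorname{int}B^j$. These $w$ form a locally Lipschitz image of a set of dimension at most $n-1$. So for some small $w$ the image avoids $N$. The unique maximizer at $g_w(z)$ is then continuous in $z$ and extends $f$. □

**Lemma 1.** *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, at every history, $a_t\ge\varepsilon$ implies $q(\mu_t)\ge\varepsilon'$, and $q(\mu_t)\ge\varepsilon$ implies $a_t\ge\varepsilon'$.*

*Proof.* Let $q_1(\nu):=\iint\|P_\theta-P_{\theta'}\|_1\,d\nu\,d\nu$ and $q_2(\nu):=\sup_B\operatorname{Var}_\nu P_\theta(B)$. Every posterior from $\mathcal C$ has $\mu_t$-density at most $\lambda^2$. Tilting $\mu$ by $1+\delta_0P_\theta(B)$ raises the predictive probability of $B$ by $\delta_0\operatorname{Var}_{\mu_t}P_\theta(B)/(1+\delta_0P_\mu(B|x^t))$. Also $\mu\in\mathcal C$, by taking $B=\emptyset$. Hence
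$$\frac{\delta_0}{1+\delta_0}\,q_2(\mu_t)\le a_t\le\lambda^4q_1(\mu_t).$$
By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation. So $q,q_1,q_2$ are continuous on $\mathcal P(\Theta)$. Each vanishes exactly when $P_\theta$ is constant on the support of $\nu$. The claim follows by compactness. □

**Lemma 2.** *Let $\beta:=\gamma/(1+\gamma)$. If $f$ is $J$-Lipschitz with $J\ge1$, then $\max f-\int f\,d\mu^f\le(1+A)J^\beta$.*

*Proof.* Relative entropy is nonnegative, so $\int f\,d\mu^f\ge\log\int e^fd\mu$. By A2, this is at least $\max f-Jr-Ar^{-\gamma}$. Take $r=J^{-1/(1+\gamma)}$. □

**Lemma 3.** *If $p\ge2$ and $\mathbb EL^p<\infty$, then*
$$\Big(\mathbb E\max_{s\le t}\omega_s(r)^p\Big)^{1/p}\le C\sqrt t\,r^{1-\gamma/2},\qquad\Big(\mathbb E\max_{s\le t}|W_s|_\infty^p\Big)^{1/p}\le C\sqrt t .$$
*For every mean-zero $v\in H$ and every $\delta>0$,*
$$\liminf_t\Pr\Big(\sup_\theta\big|W_t(\theta)/\sqrt t-\langle v,\ell_\theta\rangle\big|<\delta\Big)>0 .$$

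*Proof.* By A2, the logarithm of the $r$-packing number of $\Theta$ is at most $Cr^{-\gamma}$. Given the data, the symmetrized process has sub-Gaussian increments for the metric $(\sum_{i\le t}L(x_i)^2)^{1/2}d$. Symmetrization and chaining (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Theorem 2.2.4) bound the $L^p$ norm of $\omega_t(r)$ by $C\sqrt t\int_0^ru^{-\gamma/2}du$. Doob's inequality supplies the maximum over $s$. The second bound follows because $W_t(\bar\theta)=0$.

These bounds give tightness. So $W_t/\sqrt t$ converges in law in $C(\Theta)$ to the centered Gaussian process with covariance $\operatorname{Cov}(\ell_\theta,\ell_{\theta'})$. The function $\theta\mapsto\langle v,\ell_\theta\rangle$ belongs to its Cameron–Martin space, and hence to the support of its law. Apply the portmanteau theorem. □

**Lemma 4.** *(i) $D=b(\mathcal P(K))$, the set of extreme points of $D$ is $\Lambda$, and $D\cap\Lambda_\Theta=\Lambda$.*

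*(ii) Let $F$ be a closed affine subspace of finite codimension $j<\kappa$. Every $y\in D\cap F$ equals $b(\nu)$ for some $\nu$ supported on $\{\theta\in K:\ell_\theta\in F\}$.*

*(iii) Almost surely, for all $t,\nu,\nu'$, the equality $b(\nu)=b(\nu')$ implies $\int S_t\,d\nu=\int S_t\,d\nu'$.*

*Proof.* *(i)* The first claim holds because $b$ is continuous and affine. In particular $D$ is compact, and its extreme points lie in $\Lambda$ by Milman's theorem. Suppose $b(\nu)=\ell_\theta$ for some $\theta\in\Theta$. Jensen's inequality gives $e^{\ell_\theta}\le\int e^{\ell_{\theta'}}d\nu(\theta')$ almost surely. Both sides integrate to one under $P_{\bar\theta}$, so equality holds. Thus $\ell_{\theta'}=\ell_\theta$ for $\nu$-almost every $\theta'$. The remaining claims follow.

*(ii)* This is the argument of Dubins (1962). If $y'$ is extreme in $D\cap F$, then $V_{y'}$ meets the direction space of $F$ only at zero. So $\dim V_{y'}\le j<\kappa$, which forces $V_{y'}=\{0\}$ and $y'\in\Lambda$. By the Krein–Milman theorem, $D\cap F=\overline{\operatorname{conv}}(\Lambda\cap F)$.

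*(iii)* Almost surely, each function $\theta\mapsto\ell_\theta(x_i)$ lies in the support of its law in the separable space $C(\Theta)$. If $b(\nu)=b(\nu')$, the closed subspace $\{f:\int f\,d\nu=\int f\,d\nu'\}$ has probability one, so it contains that support. □

The next lemma isolates a finite-dimensional lattice walk inside the infinite-dimensional walk $S_t$. It uses the device, familiar from bandit problems, of drawing data from stacks sampled in advance. Let $Z:=\{z\in\mathbb R^{k+1}:\sum_jz_j=0\}$.

**Lemma 5.** *Let $V\subset H$ be a space of mean-zero functions, of finite dimension $k\ge1$. The data can be realized together with:*

- *a $\sigma$-algebra $\mathcal E$, and an $\mathcal E$-measurable count $m_t$ of the successes in the first $t$ of a sequence of Bernoulli trials with parameter $p_0>0$;*
- *$\mathcal E$-measurable functions $S_t^{\mathbf n}\in C(\Theta)$, indexed by $\mathbf n\in\Gamma_t:=\{\mathbf n\in\mathbb R_+^{k+1}:\sum_jn_j=m_t\}$;*
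- *a bounded linear map $\pi:H\to Z$ that maps $V$ bijectively onto $Z$;*

*so that the following hold.*

*(i) $S_t=S_t^{N_t}$, where $N_t$ is the position after $m_t$ steps of a walk that is independent of $\mathcal E$ and has i.i.d. steps uniform on the $k+1$ unit vectors.*

*(ii) The supremum norm and Lipschitz constant of $S_t^{\mathbf n}-S_t^{\mathbf n'}$ are at most $C|\mathbf n-\mathbf n'|$.*

*(iii) For each $\delta>0$ there are events $G_t\in\mathcal E$, of probability $1-O(t^{-k})$, on which $m_t\ge p_0t/2$ and, for all $\mathbf n,\mathbf n'\in\Gamma_t$ and all $\theta$,*
$$\big|S_t^{\mathbf n}(\theta)-S_t^{\mathbf n'}(\theta)-(\mathbf n-\mathbf n')\cdot\pi\ell_\theta\big|\le\delta|\mathbf n-\mathbf n'|+\log^2t.\tag{3}$$

*Proof.* The elements of $V$ that are almost surely constant on $\{L\le M\}$ form subspaces that decrease to $\{0\}$ as $M$ grows. Fix $M$ for which this subspace is $\{0\}$, and let $Q:=P(\cdot\,|L\le M)$. Bounded functions of $Q$-mean zero then separate the points of $V$. Choose $h_1,\dots,h_k$ of $Q$-mean zero, with $|h_j|\le1/k$, such that $y\mapsto(\int h_jy\,dQ)_{j=1}^k$ is injective on $V$. Set
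$$h_0:=-\sum_{j=1}^kh_j,\qquad Q_j:=(1+h_j)Q,\qquad \pi y:=\Big(\int h_jy\,dQ\Big)_{j=0}^k .$$
For $z\in Z$ we have $\sum_jz_j\int y\,dQ_j=z\cdot\pi y$. With $p_0:=P(L\le M)/2$, there is a probability measure $Q_*$ such that
$$P=(1-p_0)Q_*+\frac{p_0}{k+1}\sum_{j=0}^kQ_j .$$

For each label $j\in\{*,0,\dots,k\}$, sample an infinite i.i.d. stack from $Q_j$. At each date, independently draw a label with the weights above and observe the next unused item of its stack. The observations are i.i.d. with law $P$.

Let $\mathcal E$ be generated by all the stacks and by the set of dates with label $*$. Let $m_t$ count the other dates up to $t$, and let $N_t$ count the labels $0,\dots,k$. Define $S_t^{\mathbf n}(\theta)$ as the sum of $\ell_\theta$ over the first $t-m_t$ items of stack $*$ and the first $n_j$ items of each stack $j$, interpolating linearly in $n_j$. Then (i) holds. So does (ii), because $L\le M$ in stacks $0,\dots,k$.

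For (iii), fix $\delta'>0$ and consider $r$ consecutive items of stack $j\ne*$. By Hoeffding's inequality on a finite net of $\Theta$, their centered sum has supremum norm above $\delta'r$ with probability at most $Ce^{-cr}$. Take a union bound over blocks of length at least $\log^{3/2}t$ among the first $t$ items. Shorter blocks and fractional items contribute $O(\log^{3/2}t)$. Summing over $j$, with $\delta'=\delta/(k+1)$, gives (3) for large $t$. The bound on $m_t$ also follows from Hoeffding's inequality. □

We use two consequences of Stirling's formula for the walk in (i). After $m$ steps, every point has probability at most $C(1+m)^{-k/2}$. For fixed $R$ and large $m$, every integer point with coordinate sum $m$ within $R\sqrt m$ of the mean has probability at least $cm^{-k/2}$.

**Lemma 6.** *Let $1\le k\le\kappa$ be finite and let $\varepsilon>0$. There is $C$ such that, for all $t\ge3$ and $s\ge\log^2t$,*
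$$\Pr\big(\text{date }t\text{ has an }(\varepsilon,s)\text{-tie}\big)\le C(s/\sqrt t)^k .$$

*Proof.* **Step 1: a tie of two models forces a tie of $k+1$ models.** Consider the midpoints of pairs in $\Lambda$ that are at least $\varepsilon$ apart. They form a compact set, which misses $\Lambda$ by Lemma 4(i). Choose $\rho\in(0,\varepsilon]$ such that all these midpoints are at distance at least $\rho$ from $\Lambda$. Let $\mathcal T$ be the compact set of tuples $(\theta_0,\dots,\theta_k)\in K^{k+1}$ in which each $\ell_{\theta_j}$, $j\ge1$, is at distance at least $\rho$ from the affine span of its predecessors.

We claim that a tie yields a tuple in $\mathcal T$ with $S_t(\theta_j)\ge\max_KS_t-s$ for all $j$. Start with the tied pair $\theta_0,\theta_1$, and let $y:=(\ell_{\theta_0}+\ell_{\theta_1})/2$. Suppose $\theta_0,\dots,\theta_j$ have been chosen, with $j<k$. Let $F$ be the affine subspace of codimension $j$ through $y$ that is orthogonal to the affine span of $\ell_{\theta_0},\dots,\ell_{\theta_j}$. Take $\nu$ from Lemma 4(ii). By Lemma 4(iii),
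$$\int S_t\,d\nu=\tfrac12\big(S_t(\theta_0)+S_t(\theta_1)\big)\ge\max_KS_t-s.$$
So some $\theta_{j+1}\in K$ with $\ell_{\theta_{j+1}}\in F$ has $S_t(\theta_{j+1})\ge\max_KS_t-s$. The distance of $\ell_{\theta_{j+1}}$ from the span is $\|\ell_{\theta_{j+1}}-y\|\ge\rho$. This proves the claim.

**Step 2: such ties are unlikely.** We compare maxima over small neighborhoods, as Kim and Pollard (1990) do to prove uniqueness of Gaussian maximizers.

Fix a tuple in $\mathcal T$, and apply Lemma 5 to $V=\operatorname{span}\{\ell_{\theta_j}-\ell_{\theta_0}\}$. There is $\sigma>0$ such that
$$\max_j|z\cdot\pi(\ell_{\theta_j}-\ell_{\theta_0})|\ge\sigma|z|\qquad\text{for all }z\in Z.$$
Choose closed neighborhoods $B_j$ of $\theta_j$ in $K$ on which $|\pi(\ell_\theta-\ell_{\theta_j})|\le\sigma/8$. Put $M_j(\mathbf n):=\max_{B_j}S_t^{\mathbf n}$. Call $\mathbf n\in\Gamma_t$ *balanced* if $M_0(\mathbf n),\dots,M_k(\mathbf n)$ differ pairwise by at most $s$. Finitely many products $B_0\times\dots\times B_k$ cover $\mathcal T$. By Step 1, it suffices to bound, for each of them, the probability that $N_t$ is balanced.

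Take $\delta=\sigma/8$ in (3). On $G_t$,
$$\big|M_j(\mathbf n)-M_j(\mathbf n')-(\mathbf n-\mathbf n')\cdot\pi\ell_{\theta_j}\big|\le\tfrac\sigma4|\mathbf n-\mathbf n'|+s .$$
If $\mathbf n$ and $\mathbf n'$ are both balanced, comparing index $j$ with index $0$ gives
$$\sigma|\mathbf n-\mathbf n'|\le\tfrac\sigma2|\mathbf n-\mathbf n'|+4s.$$
Thus the balanced set is $\mathcal E$-measurable and has diameter at most $8s/\sigma$. It contains at most $Cs^k$ integer points, each of conditional probability at most $Ct^{-k/2}$. Adding $\Pr(G_t^c)=O(t^{-k})$ finishes the proof. □

**Lemma 7.** *Let $k=\kappa<\infty$. For some $\varepsilon>0$ there are events $E_t\subset\{q(\mu_t)\ge\varepsilon\}$, on an extension of the probability space, such that $\Pr(E_t)\ge ct^{-k/2}$ for large $t$ and*
$$\Pr(E_s\cap E_t)\le Cs^{-k/2}(t-s)^{-k/2}\qquad\text{for }s<t.$$

*Proof.* **Step 1: a target for the posterior.** Take $y\in D$ with $\dim V_y=k$, and apply Lemma 5 to $V_y$. By Lemma 4(i), $2\rho:=\operatorname{dist}(y,\Lambda_\Theta)$ is positive. Since $\pi$ maps $V_y$ bijectively onto $Z$, the set $\pi(D)$ contains a closed ball of some radius $r>0$ around $\pi y$. For the same reason, $y$ is an extreme point of $D':=\{y'\in D:\pi y'=\pi y\}$.

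By Milman's theorem, $y$ lies outside the closed convex hull of $\{y'\in D':\|y'-y\|\ge\rho\}$. So some $v\in H$ has $\langle v,y'-y\rangle<0$ on that set. We may take $v$ to have mean zero, because all elements of $D$ do. By compactness of $\mathcal P(\Theta)$, there is $\eta>0$ such that the conditions
$$\pi b(\nu)=\pi y,\qquad\int\Delta\,d\nu\le\eta,\qquad\langle v,b(\nu)-y\rangle\ge-\eta\tag{4}$$
imply $\|b(\nu)-y\|<\rho$. By (1), they then imply $q(\nu)\ge\rho$.

**Step 2: some vector of counts reaches the target.** Put $C_0:=\|v\|\operatorname{diam}\Lambda_\Theta$ and $R:=(C_0+\eta+1)/r$. Consider the event on which:

- $G_t$ holds, with $\delta=\eta/(10R)$;
- $|W_t(\theta)/\sqrt t-\langle v,\ell_\theta\rangle|<\eta/10$ for all $\theta$;
- $\sum_{i\le t}L(x_i)\le(1+\mathbb EL)t$;
- $N_t$ is within $R'\sqrt t$ of the center of $\Gamma_t$.

Choose the constant $R'$ large. By Lemma 3 and Chebyshev's inequality, this event has probability bounded away from zero for large $t$. We work on it, with $t$ large.

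For $z\in Z$ with $|z|\le R\sqrt t$, we have $N_t+z\in\Gamma_t$. The function $f_z:=S_t^{N_t+z}$ is $Ct$-Lipschitz, and by (3),
$$\big|f_z(\theta)+t\Delta(\theta)-\sqrt t\langle v,\ell_\theta\rangle-z\cdot\pi\ell_\theta\big|\le\eta\sqrt t/3\qquad\text{for all }\theta.$$
Let $\nu_z:=\mu^{f_z}$ and $b_z:=b(\nu_z)$. By Lemma 2, $\int f_z\,d\nu_z\ge\max f_z-\eta\sqrt t/3$. Compare $\nu_z$ with a measure on $K$ whose barycenter is $y'$. For every $y'\in D$ we obtain
$$-t\int\Delta\,d\nu_z+\sqrt t\,\langle v,b_z-y'\rangle+z\cdot\pi(b_z-y')\ge-\eta\sqrt t.\tag{5}$$

If $|z|=R\sqrt t$, choose $y'$ with $\pi(y'-y)=rz/|z|$. Then (5) gives
$$z\cdot\pi(b_z-y)\ge(rR-C_0-\eta)\sqrt t>0 .$$
So the continuous vector field $z\mapsto\pi(b_z-y)$ points outward on the boundary of the ball. By Brouwer's theorem it vanishes at some $z$ in the ball. For this $z$, inequality (5) with $y'=y$ gives
$$\langle v,b_z-y\rangle\ge-\eta,\qquad\int\Delta\,d\nu_z\le(C_0+\eta)/\sqrt t\le\eta.$$
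Hence (4) holds and $q(\nu_z)\ge\rho$.

Round $N_t+z$ to an integer point $\mathbf n\in\Gamma_t$, moving each coordinate by at most one. By (1) and Lemma 5(ii), $q(\mu^{S_t^{\mathbf n}})\ge\varepsilon$ for a constant $\varepsilon>0$.

**Step 3: the walk hits that vector.** Let $J_t$ be the event that $m_t\ge p_0t/2$ and that some integer point $\mathbf n\in\Gamma_t$ within $(R+R'+1)\sqrt t$ of the center has $q(\mu^{S_t^{\mathbf n}})\ge\varepsilon$. This definition does not refer to $N_t$, so $J_t\in\mathcal E$. By Step 2, $\Pr(J_t)\ge c$ for large $t$.

On $J_t$, let $\mathbf n_t$ be the lexicographically first such point, and set $E_t:=J_t\cap\{N_t=\mathbf n_t\}$. Then $E_t\subset\{q(\mu_t)\ge\varepsilon\}$. Given $\mathcal E$, the targets $\mathbf n_t$ are fixed and the walk has independent increments. The Stirling bounds give
$$\Pr(E_t|\mathcal E)\ge ct^{-k/2}\mathbf 1_{J_t}\ \text{ for large }t,\qquad\Pr(E_s\cap E_t|\mathcal E)\le Cs^{-k/2}(1+m_t-m_s)^{-k/2}.$$
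Finally, $m_t-m_s$ is binomial with parameters $t-s$ and $p_0$, so $\mathbb E(1+m_t-m_s)^{-k/2}\le C(t-s)^{-k/2}$. Taking expectations completes the proof. □

**Remark (A4 cannot be dropped).** Let $P_\theta=N(\theta,I_4)$ and $P=N(0,I_4)$. Let $\Theta$ consist of the unit sphere of $\mathbb R^3\times\{0\}$ and the points
$$\theta_j^\pm=\rho_j\big(\pm\sqrt{1-4^{-j}},\,0,\,0,\,2^{-j}\big),\qquad1<\rho_j\le1+2^{-j},\quad j\ge1.$$
Let $\mu$ spread mass $1/2$ uniformly on the sphere and put mass $2^{-j-2}$ on each $\theta_j^\pm$. Then A1 and A2 hold, $K$ is the sphere, and $\kappa=3$.

Write $\sum_{i\le t}x_i=(Y_t,Y_t')\in\mathbb R^3\times\mathbb R$. For each $j$, almost surely there are infinitely many dates with $|Y_{t,1}|\le1$ and $2^{-j}Y'_t\ge|Y_t|+j$. Indeed, the first condition recurs. Given the path of $Y_{t,1}$, the second has probability bounded below at all late dates satisfying the first. So the claim has positive probability, and the Hewitt–Savage law applies.

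Choose $T_j$ so that such a date lies in $[j,T_j]$ with probability at least $1-2^{-j}$. Then choose $\rho_j$ with $T_j(\rho_j^2-1)\le1$. At that date, $\theta_j^+$ has posterior mass at least a fixed multiple of the mass of the sphere. For every $i$, the masses of $\theta_i^+$ and $\theta_i^-$ are within a factor $e^3$ of each other. So $q(\mu_t)$ is bounded below, uniformly in $j$. By Borel–Cantelli and Lemma 1, ambiguity is recurrent for any $\mathcal C$ satisfying A3.
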